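# A Sharp Condition for the Infeasible Interior Proximal Method to Reach the Relative Interior of the Optimal Face of a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the infeasible interior proximal method of Yamashita, Kanzow, Morimoto and Fukushima converges to the relative interior of the optimal face of a linear program. The constraint matrix has full rank, the stepsizes are bounded away from zero and infinity, and the initial infeasibility is multiplied by prescribed factors $\tau_k$ with $\tau_k/\tau_{k-1}\le\rho<1$. For the logarithmic-quadratic kernel, the limit is a relative interior solution for every solvable linear program and every initial point if and only if
$$\sum_{k\ge1}\ \min_{1\le j\le k}2^{-j}\log(1/\tau_j)=\infty .$$
Whenever this series converges, as it does for geometric schedules, one fixed program in two variables is a counterexample. With the same kernel, the feasible version of the method always reaches the relative interior, but its worst-case distance from the relative boundary is triply exponentially small in the size of the initial point. With the entropic kernel, or with a convex quadratic objective, no schedule guarantees a relative interior limit.

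## 1 Introduction

Consider the problem
$$(P)\qquad \min\{f(x)\mid x\in C\},\qquad C:=\{x\in\Re^p\mid A^Tx\le b\},$$
where $f$ is convex and $A$ is a $p\times m$ matrix of rank $p$. Its solution set is denoted by $X_*$. Our main concern is linear $f$.

Interior proximal methods replace the quadratic term of the proximal method by a function that keeps the slacks positive. Auslender, Teboulle and Ben-Tiba [2] use
$$d_\varphi(y,y'):=\sum_{i=1}^m (y_i')^2\varphi(y_i/y_i')$$
with a convex kernel $\varphi$, and start from an interior point of $C$. Yamashita, Kanzow, Morimoto and Fukushima [11] removed the need for such a point by borrowing from infeasible interior point methods. Their iteration is
$$(x^k,y^k):=\operatorname{argmin}\{f(x)+\lambda_k^{-1}d_\varphi(y,y^{k-1})\mid y=b-A^Tx+\tau_k\delta^0\},$$
where $\delta^0>0$ is the initial residual and $\tau_k$ decreases at least geometrically. For a solvable linear program, $\{x^k\}$ converges to some $x^*\in X_*$ [11, Theorem 4.2].

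Interior point methods deliver more. Under a centrality condition, their limit points lie in the relative interior $\operatorname{ri}X_*$, as shown by Güler and Ye [6]. Such a point identifies the constraints that are active at all solutions. Proximal methods with suitable Bregman distances behave similarly on linear programs, because their iterates lie on a central path (Iusem, Svaiter and da Cruz Neto [8]). That argument does not apply to $d_\varphi$, whose weights change at every step.

For feasible methods of this and related types, quadratic convergence on linear programs was established by Tseng and Bertsekas [10], Auslender and Haddou [1], Auslender et al. [2], and Silva and Humes [9]. Burachik, Lopes and Da Silva [4] extended the infeasible method to variational inequalities. To our knowledge, whether the limit lies in $\operatorname{ri}X_*$ has not been settled, even for the feasible method of [2].

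We determine how far the conclusion $x^*\in X_*$ can be improved to $x^*\in\operatorname{ri}X_*$. The stepsizes are bounded away from zero and infinity, as in [11], and the schedule $\{\tau_k\}$ is prescribed. A kernel has *order* $q$ if $-\varphi'(t)\asymp t^{-1/(q-1)}$ near zero, and is *entropic* if $-\varphi'(t)\asymp\log(1/t)$. The three kernels listed in [11] are entropic, of order 2, and of order 3. The results are as follows.

* For a kernel of order $q$, the improvement holds for all solvable linear programs and all initial points if and only if $\sum_k\min_{1\le j\le k}q^{-j}\log(1/\tau_j)=\infty$. For nondegenerate programs, the exact condition is $\sum_kq^{-k}\log(1/\tau_k)=\infty$ (Theorem 5.3).
* Geometric schedules fail for every kernel admitted in [11], even when $f=0$ and $C=[0,1]$ (Theorem 5.1).
* With a kernel of order $q$, the feasible method reaches $\operatorname{ri}X_*$ on every solvable linear program to which it applies. From initial points of size $R$, however, a slack that is positive on $\operatorname{ri}X_*$ can have a limit as small as $\exp(-\exp\exp\Theta(R))$, and no smaller (Corollary 5.1).
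* Every schedule fails for entropic kernels, and every admitted kernel and schedule fails for convex quadratic objectives (Theorems 5.4 and 5.5).

The proofs also give the worst-case rate of convergence on linear programs for kernels of order $q$. The rate was left open in [11].

An informal calculation explains why the question is delicate. Let $q=2$, and suppose that the current error is $\varepsilon$ and that some slack which ought to stay positive equals $\varepsilon^r$, with $r>1$. One step can push this slack down to about $\varepsilon^{2r-1}$. If the error becomes $\varepsilon^2$, the exponent $r$ drops by only $1/2$, so the error overtakes the slack very late. If the error decreases a little more slowly, it may never do so.

Section 2 gives estimates for the kernels, and Section 3 describes the algorithm. Section 4 proves the positive results, Section 5 gives the examples showing that they are sharp, and Section 6 concludes.

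Norms are Euclidean, $a_i$ is the $i$th column of $A$, and $[t]_+:=\max\{t,0\}$. We write $g\asymp h$ if $g/h$ lies between two positive constants.

## 2 Preliminaries

We use the kernel class of [11] and single out two subclasses.

**Definition 2.1** *The class $\Phi$ consists of the closed proper strictly convex functions $\varphi$ that have $\operatorname{int}\operatorname{dom}\varphi=(0,\infty)$, are twice continuously differentiable there, and satisfy $\varphi'(0+)=-\infty$, $\varphi(1)=\varphi'(1)=0$, $\theta:=\varphi''(1)>0$, and*
$$(1-1/t)(\theta+\nu(t-1))\le\varphi'(t)\le\theta(t-1)\quad\forall t>0\tag{1}$$
*for some $\nu\in(\theta/2,\theta)$. A kernel $\varphi\in\Phi$ has order $q>1$ if $-\varphi'(t)\asymp t^{-1/(q-1)}$ on $(0,1/2]$. It is entropic if $-\varphi'(t)\asymp\log(1/t)$ on $(0,1/2]$.*

By (1), $-\varphi'(t)\le\theta/t$ on $(0,1)$. Hence the order always satisfies $q\ge2$.

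**Example 2.1** For $\nu>1$, the kernels in [11, Example 2.1] are
$$\begin{aligned}
\varphi_1(t)&=t\log t-t+1+\tfrac\nu2(t-1)^2 &&\text{(entropic)},\\
\varphi_2(t)&=-\log t+t-1+\tfrac\nu2(t-1)^2 &&\text{(order 2, logarithmic-quadratic)},\\
\varphi_3(t)&=2(\sqrt t-1)^2+\tfrac\nu2(t-1)^2 &&\text{(order 3)}.
\end{aligned}$$

The next lemma describes how one slack responds to its multiplier.

**Lemma 2.1** *For each $\varphi\in\Phi$ there is $\kappa\ge1$ such that the following statements hold for all $y,y^+,h>0$, where $w:=-y\varphi'(y^+/y)$.*

(i) *$w$ has the sign of $y-y^+$, and*
$$w\ge\theta(y-y^+),\qquad wy^+\le\theta y(y-y^+)-\nu(y-y^+)^2 .$$

(ii) *If $w\ge h$, then $y^+\le\theta y^2/(\theta y+h)$ and $y-y^+\ge\frac12\min\{y,h/\theta\}$.*

(iii) *If $\varphi$ has order $q$, then*
$$w\ge h\ \Rightarrow\ y^+\le\kappa y^qh^{1-q},\qquad w\le h\ \Rightarrow\ y^+\ge\kappa^{-1}\min\{y,h\}^qh^{1-q}.$$

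(iv) *If $\varphi$ is entropic, then*
$$w\ge h\ \Rightarrow\ y^+\le ye^{-h/(\kappa y)},\qquad w\le h\ \Rightarrow\ y^+\ge ye^{-\kappa h/y}.$$

**Proof.** Part (i) follows from (1) with $t=y^+/y$ and the strict monotonicity of $\varphi'$. If $w\ge h$, it gives $hy^+\le\theta y(y-y^+)$, which implies (ii).

Let $\psi:[0,\infty)\to(0,1]$ be the inverse of $-\varphi'$ on $(0,1]$. Then $w\ge h$ is equivalent to $y^+\le y\psi(h/y)$, and $w\le h$ is equivalent to the reverse inequality.

For order $q$ we have $\psi(t)\asymp(1+t)^{1-q}$, so $y\psi(h/y)\asymp y^q(y+h)^{1-q}$. The last expression increases with $y$ and lies between $\min\{y,h\}^q(2h)^{1-q}$ and $y^qh^{1-q}$. This proves (iii).

For an entropic kernel, $\theta>0$ extends the relation $-\varphi'(t)\asymp\log(1/t)$ to $(0,1)$. Thus $\log(1/\psi(t))\asymp t$ for $t>0$, which proves (iv). □

## 3 Algorithm

We state the method of [11] in terms of its optimality conditions.

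**Algorithm**

**Step 1.** Fix $\varphi\in\Phi$, stepsizes $\lambda_k\in[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and a *schedule* $\{\tau_k\}$ with $\tau_0=1$ and $0<\tau_k\le\rho\tau_{k-1}$, where $\rho<1$.

**Step 2.** Take $x^0\in\Re^p$ and $y^0>0$ with $\delta^0:=y^0-(b-A^Tx^0)>0$. Put $\delta^k:=\tau_k\delta^0$.

**Step 3.** For $k=1,2,\dots$, find $x^k$ and $y^k>0$ such that
$$\lambda_k\nabla f(x^k)+Aw^k=0,\qquad y^k=b-A^Tx^k+\delta^k,\tag{2}$$
where $w_i^k:=-y_i^{k-1}\varphi'(y_i^k/y_i^{k-1})$.

The iterates exist when $C\ne\emptyset$ [11, Theorem 3.1]. The original algorithm also permits $\epsilon$-subgradients. This changes nothing for a linear function, whose only $\epsilon$-subgradient is its gradient. Except in Theorem 5.5, we assume:

**(A1)** $f(x)=\langle c,x\rangle$ and $X_*\ne\emptyset$.

**(A2)** $\operatorname{rank}A=p$.

For a kernel of order $q$, define
$$\mu_k:=\min_{1\le j\le k}q^{-j}\log(1/\tau_j),\qquad \Sigma(M,\varepsilon):=\sum_{k=1}^M\min\{\mu_k,\varepsilon\}.$$
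We shall use two conditions on the schedule:
$$\text{(S)}\quad\sum_{k=1}^\infty\mu_k=\infty,\qquad\qquad \text{(S}'\text{)}\quad\sum_{k=1}^\infty q^{-k}\log(1/\tau_k)=\infty .$$
For $q=2$, the second series has the form of Brjuno's series [3] from the theory of small divisors.

**Remark 3.1** If $\tau_k=\exp(-q^k/k^\sigma)$ for large $k$, with $\sigma\ge0$, then each condition holds exactly when $\sigma\le1$. In general, (S) is strictly stronger than (S′). For example, let $\tau_k/\tau_{k-1}$ equal $\exp(-q^k)$ when $k$ is a power of 2, and $e^{-1}$ otherwise. Then (S′) holds. Taking $j=2^n-1$ for $2^n\le k<2^{n+1}$ gives $\mu_k=O(q^{-k/4})$, so (S) fails.

**Remark 3.2** Taking $y^0>0$ and $\delta^0=0$ gives the *feasible method* of [2]. The schedule then has no effect. For a kernel of order $q$ we assign it $\tau_k=\exp(-q^k)$ for $k\ge1$, so that $\mu_k=1$. With this convention, all of Section 4 applies to the feasible method.

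## 4 Convergence to the Relative Interior

Let $Y_*:=\{b-A^Tx\mid x\in X_*\}$. By the Goldman–Tucker theorem [5], there are $\bar y\in Y_*$ and $\bar u\ge0$ with
$$c+A\bar u=0,\qquad\langle\bar u,\bar y\rangle=0,\qquad\bar u+\bar y>0.$$
Put $B:=\{i\mid\bar y_i>0\}$ and $N:=\{i\mid\bar u_i>0\}$. Then
$$Y_*=\{y\ge0\mid y_N=0,\ y-b\in\operatorname{range}A^T\}.\tag{3}$$
A solution belongs to $\operatorname{ri}X_*$ exactly when its slacks with indices in $B$ are positive. We call (P) *nondegenerate* if the columns $a_i$, $i\in N$, are linearly independent.

For $R\ge3$, the initial point has *size at most $R$* if $1/R\le y_i^0\le R$ and $\delta_i^0\le R$ for all $i$. We fix such an $R$. In this section, $\kappa\ge1$ denotes constants that may change from line to line. They depend only on (P), $\varphi$, $\rho$, $\lambda_{\min}$ and $\lambda_{\max}$. Define
$$v_k:=\langle\bar u,y^k\rangle,\quad r_k:=\operatorname{dist}(y^k,Y_*),\quad d^k:=y^k-y^{k-1},\quad E_k:=v_k+R\sqrt{\tau_k}.$$
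Hoffman's lemma [7] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Applied to (3), it gives the second of the inequalities
$$v_k\le\|\bar u\|r_k,\qquad r_k\le\kappa(v_k+\|\delta^k\|).\tag{4}$$
By (2), $A(w^k-\lambda_k\bar u)=0$, while $y^k-\delta^k-y\in\operatorname{range}A^T$ for $y\in Y_*$. Hence
$$\langle w^k,y^k-\delta^k-y\rangle=\lambda_k\big(v_k-\langle\bar u,\delta^k\rangle\big)\qquad\forall y\in Y_*.\tag{5}$$

The first three lemmas hold for every $\varphi\in\Phi$. We begin with a variant of the basic estimate of [2] and [11, Lemmas 4.1 and 4.4].

**Lemma 4.1** *For $y\in Y_*$ and $k\ge1$,*
$$\|y^k-y\|^2+\kappa^{-1}r_k\le\|y^{k-1}-y\|^2+\kappa R^2\tau_k.\tag{6}$$
*Moreover, for $j\ge k\ge0$,*
$$\|y^j-y^k\|\le\kappa E_k,\qquad E_j\le\kappa E_k,\qquad \|y^k\|+E_k\le\kappa R.\tag{7}$$

**Proof.** Since $y\ge0$ and $\delta^k\ge0$, Lemma 2.1 (i) gives
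$$\begin{aligned}
\langle w^k,y^k-y\rangle&\le\theta\langle d^k,y-y^{k-1}\rangle-\nu\|d^k\|^2\\
&=\tfrac\theta2\big(\|y^{k-1}-y\|^2-\|y^k-y\|^2\big)-(\nu-\tfrac\theta2)\|d^k\|^2,\\
-\langle w^k,\delta^k\rangle&\le\theta\|d^k\|\|\delta^k\|\le(\nu-\tfrac\theta2)\|d^k\|^2+\kappa\|\delta^k\|^2 .
\end{aligned}$$
Add these inequalities and use (5), (4) and $\|\delta^k\|\le\sqrt mR\tau_k$ to obtain (6).

Because $\sum_{j>k}\tau_j\le\tau_k/(1-\rho)$, summing (6) yields $\|y^j-y\|\le\|y^k-y\|+\kappa R\sqrt{\tau_k}$ for $j\ge k$. Let $y$ be the point of $Y_*$ nearest to $y^k$. With (4), this proves the first two bounds in (7). The third follows from them because $\|y^0\|+E_0\le\kappa R$. □

**Lemma 4.2** *For every $\varepsilon\in(0,1)$ there is an index $K\le\kappa(R+\log(1/\varepsilon))$ such that $E_k\le\varepsilon$ for all $k\ge K$.*

**Proof.** By (4) and (7), after rescaling $\varepsilon$ by a constant, it suffices to find such an index with $r_K\le\varepsilon$ and $R\sqrt{\tau_K}\le\varepsilon$. In (6), take $y$ nearest to $y^{k-1}$. For a constant $\gamma>0$, we get
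$$r_k^2+6\gamma r_k\le r_{k-1}^2+\kappa R^2\tau_k.$$
From some index $k_1\le\kappa\log(R/\varepsilon)$ on, the last term is at most $3\gamma\varepsilon$ and $R\sqrt{\tau_k}\le\varepsilon$. If $k>k_1$ and $r_k>\varepsilon$, then
$$r_{k-1}^2\ge r_k^2+3\gamma r_k\ge\big(r_k+\min\{r_k,\gamma\}\big)^2 .$$
Such a step either halves the distance or reduces it by at least $\gamma$. Since $r_{k_1}\le\kappa R$, at most $\kappa(R+\log(1/\varepsilon))$ consecutive steps after $k_1$ can be of this kind. □

By these lemmas and (A2), $y^k\to y^*\in Y_*$ and $x^k\to x^*\in X_*$, with $\|y^k-y^*\|\le\kappa E_k$. We next bound the multipliers in $B$ by testing against a strictly complementary pair, an idea of Güler and Ye [6].

**Lemma 4.3** *For $i\in B$ and $k\ge1$, we have $|w_i^k|\le\kappa RE_{k-1}$.*

**Proof.** Use (5) with $y=\bar y$, then Lemma 2.1 (i) and (7):
$$\langle w^k,\bar y+\delta^k\rangle\le\langle w^k,y^k\rangle+\lambda_k\langle\bar u,\delta^k\rangle\le\theta\|y^{k-1}\|\|d^k\|+\kappa R\tau_k\le\kappa RE_{k-1}.$$
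For every $j$, we have $w_j^k\ge-\theta\|d^k\|\ge-\kappa E_{k-1}$ and $0\le\bar y_j+\delta_j^k\le\kappa R$. Hence $w_i^k(\bar y_i+\delta_i^k)\le\kappa RE_{k-1}$. The claim follows because $\bar y_i>0$. □

Our first theorem gives a rate of convergence. For the feasible method with $q=2$, it is a form of the quadratic convergence known from [2].

**Theorem 4.1** *Suppose that (A1) and (A2) hold and that $\varphi$ has order $q$. There is an index $K$ with $1\le K\le\kappa R$ such that, with $\tilde\mu_k:=\min\{\mu_k,q^{-K}\}$,*
$$E_k\le2\exp(-q^k\tilde\mu_k/4)\qquad\forall k\ge K.\tag{8}$$

**Proof.** Let $\gamma\in(0,1)$ be a small constant, to be fixed below. Lemma 4.2 gives $K$ such that $E_k\le\gamma/R$ for $k\ge K$. Since $E_0\ge R$, we have $K\ge1$. Once $\gamma$ is fixed, we also have $K\le\kappa R$.

Let $k>K$. Then $\|d^k\|\le\kappa$, and $|w_i^k|\le\kappa\gamma$ for $i\in B$ by Lemma 4.3. Apply (5) to the point of $Y_*$ nearest to $y^k$, using $-\langle w^k,\delta^k\rangle\le\theta\|d^k\|\|\delta^k\|$. With constants independent of $\gamma$, this gives
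$$\lambda_{\min}v_k\le\sum_{i\in N}w_i^ky_i^k+\kappa\gamma r_k+\kappa\|\delta^k\|.$$
For small $\gamma$, (4) bounds the middle term by $\lambda_{\min}(v_k+\|\delta^k\|)/3$. The indices $i\in N$ with $w_i^k\le\lambda_{\min}\bar u_i/3$ contribute at most $\lambda_{\min}v_k/3$ to the sum. For the others, Lemma 2.1 (iii) and $q\ge2$ give
$$w_i^ky_i^k\le\kappa(y_i^{k-1})^q(w_i^k)^{2-q}\le\kappa v_{k-1}^q .$$
Thus $v_k\le\kappa_0\max\{v_{k-1}^q,R\tau_k\}$, where $\kappa_0\ge1$ is independent of $\gamma$.

Now require also $\gamma\le1/(e\kappa_0^2)$. Since $E_k\le\gamma/R$ for $k\ge K$, we obtain
$$\kappa_0v_K\le e^{-1},\qquad \kappa_0v_k\le\max\{(\kappa_0v_{k-1})^q,\sqrt{\tau_k}\}\quad(k>K),$$
and $R\sqrt{\tau_k}\le\tau_k^{1/4}$ for $k\ge K$. The sequence $\{\tilde\mu_k\}$ is nonincreasing, $q^K\tilde\mu_K\le1$, and $\tau_k\le\exp(-q^k\tilde\mu_k)$. Induction therefore gives $\kappa_0v_k\le\exp(-q^k\tilde\mu_k/4)$, and (8) follows. □

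The key lemma says that a slack in $B$ can have a very small limit only if the errors do not decrease too quickly.

**Lemma 4.4** *Let $\varphi$ have order $q$. Suppose that (8) holds for some $K\ge1$ and some numbers $\tilde\mu_k\in[0,1]$. If $i\in B$, $M\ge K$ and $y_i^*<\exp(-q^M)$, then*
$$\sum_{k=K}^M\tilde\mu_k\le\kappa\log R .$$

**Proof.** Put $\ell_k:=\log(1/y_i^k)$. By Lemma 4.3 and (7), $w_i^k\le\kappa R^2$ for all $k$. Lemma 2.1 (iii) then gives $[\ell_k]_+\le q[\ell_{k-1}]_++\kappa\log R$. Since $y_i^0\ge1/R$ and $y_i^k\le\kappa R$, it follows that
$$q^{-k}|\ell_k|\le\kappa\log R\qquad\forall k.\tag{9}$$

Let $h_k:=\kappa_1R\exp(-q^k\tilde\mu_k/4)$. By (7), (8) and Lemma 4.3, we can choose the constant $\kappa_1\ge2$ so that
$$|y_i^*-y_i^k|\le h_k/2,\qquad w_i^{k+1}\le h_k\qquad\forall k\ge K.$$
If $y_i^k\ge h_k$ for some $k\in[K,M]$, then $y_i^*\ge h_k/2\ge\exp(-q^M)$, contrary to the hypothesis. Hence $y_i^k<h_k$ on this range, and Lemma 2.1 (iii) yields
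$$\ell_{k+1}\le q\ell_k+(q-1)\log h_k+\kappa\le q\ell_k-\tfrac{q-1}4q^k\tilde\mu_k+\kappa\log R .$$
Divide by $q^{k+1}$, sum over $k=K,\dots,M$, and use $(q-1)/q\ge1/2$:
$$\frac18\sum_{k=K}^M\tilde\mu_k\le q^{-K}\ell_K-q^{-M-1}\ell_{M+1}+\kappa\log R .$$
The assertion now follows from (9). □

**Theorem 4.2** *Suppose that (A1) and (A2) hold and that $\varphi$ has order $q$.*

(i) *There is a constant $\kappa$ such that, for every initial point of size at most $R$ and every integer $M\ge1$,*
$$\Sigma(M,e^{-\kappa R})\ge\kappa\log R\quad\Longrightarrow\quad y_i^*\ge\exp(-q^M)\ \ \forall i\in B.$$

(ii) *If (S) holds, then $x^*\in\operatorname{ri}X_*$. In particular, this is true for the feasible method.*

(iii) *If (P) is nondegenerate and (S′) holds, then $x^*\in\operatorname{ri}X_*$.*

**Proof.** (i) Take $K$ from Theorem 4.1, and suppose that $y_i^*<\exp(-q^M)$ for some $i\in B$. The terms of $\Sigma(M,q^{-K})$ with $k<K$ sum to at most $Kq^{-K}\le1$. Lemma 4.4 bounds the remaining terms, if any. Thus $\Sigma(M,q^{-K})\le\kappa_2\log R$ for a constant $\kappa_2$. It suffices to choose $\kappa>\kappa_2$ so large that $e^{-\kappa R}\le q^{-K}$.

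(ii) Under (S), $\Sigma(M,\varepsilon)\to\infty$ as $M\to\infty$ for each $\varepsilon>0$. Apply (i).

(iii) Lemmas 4.2 and 4.3 give $w_B^k\to0$. Since $A(w^k-\lambda_k\bar u)=0$, nondegeneracy implies $w_N^k-\lambda_k\bar u_N\to0$. For large $k$ we therefore have $w_i^k\ge\lambda_{\min}\bar u_i/2$ for all $i\in N$, and Lemma 2.1 (iii) gives $v_k\le\kappa v_{k-1}^q$.

As $v_k\to0$, there is $K\ge1$ such that $v_k\le\exp(-q^{k-K})$ and $R\sqrt{\tau_k}\le\tau_k^{1/4}$ for $k\ge K$. Hence (8) holds with
$$\tilde\mu_k:=\min\{q^{-k}\log(1/\tau_k),q^{-K}\}.$$
By (S′), these numbers have an infinite sum. Lemma 4.4 then excludes $y_i^*=0$ for $i\in B$. □

## 5 Counterexamples and Lower Bounds

In this section, constants depend only on $\varphi$, $\rho$, $\lambda_{\min}$ and $\lambda_{\max}$, unless stated otherwise. The first example shows that the method can fail to find an interior point of an interval.

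**Theorem 5.1** *Let $\varphi$ have order $q$, or let $\varphi\in\Phi$ be arbitrary and put $q=2$. Suppose that (S′) fails. Take $f=0$ and $C=[0,1]$, with slacks $y_1=x+\delta_1$ and $y_2=1-x+\delta_2$. There is $\varepsilon>0$, depending also on the schedule, such that $y_1^0<\varepsilon\delta_1^0$ implies $x^k<0$ for all $k$ and $x^k\to0$.*

**Proof.** By (2), $w_1^k=w_2^k$ and $y_1^k+y_2^k=1+\delta_1^k+\delta_2^k$. Lemma 2.1 (i) gives $2w_1^k\ge\theta(1-\rho)\delta_1^{k-1}$. By Lemma 2.1 (iii), or (ii) for an arbitrary kernel, the ratios $\zeta_k:=y_1^k/\delta_1^k$ satisfy
$$\zeta_k\le\kappa\zeta_{k-1}^q\tau_{k-1}/\tau_k\le\kappa\zeta_{k-1}^q/\tau_k .$$
Consequently,
$$q^{-k}\log\zeta_k\le\log\zeta_0+\sum_{j=1}^\infty q^{-j}\log(\kappa/\tau_j).$$
The series converges, so the right side is negative for small $\zeta_0$. Then $\zeta_k<1$, that is, $-\delta_1^k<x^k<0$ for all $k$. □

To show that (S) is necessary, we need a program in which one slack is bounded below by $\tau_k$ and also cannot decrease with order greater than $q$. With $x=(s,z)$, consider
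$$(Q)\qquad\min\{s\mid z\ge0,\ \ z\le1+s,\ \ s\ge0,\ \ s\ge0\}.$$
The last constraint is repeated on purpose, since Theorem 4.2 (iii) shows that some degeneracy is needed. Here $X_*=\{0\}\times[0,1]$, and the slacks are
$$y_1=z+\delta_1,\quad y_2=1+s-z+\delta_2,\quad y_3=s+\delta_3,\quad y_4=s+\delta_4 .$$
The limit is $x^*=(0,z^*)$ with $z^*=y_1^*$. The first equation of (2) reads
$$w_1^k=w_2^k,\qquad w_2^k+w_3^k+w_4^k=\lambda_k.\tag{10}$$
For $R\ge3$, we consider the initial points satisfying
$$y_1^0\le1,\quad y_4^0\ge R,\quad\text{and either}\ \ \delta_3^0+1\le\delta_4^0\le\delta_1^0+\delta_2^0\le5\ \ \text{or}\ \ \delta^0=0.\tag{11}$$
They contain a nonempty open set of pairs $(x^0,y^0)$, as one sees by taking $\delta^0$ near $(2,2,1,3)$. The case $\delta^0=0$ is the feasible method, with the convention of Remark 3.2. Put
$$\ell_k:=\log(1/y_1^k),\qquad n_k:=[\log(1/y_4^k)]_+ .$$

**Lemma 5.1** *Let $\varphi\in\Phi$. There are constants $\kappa\ge1$ and $\gamma>0$ such that every run on (Q) satisfying (11) has the following properties.*

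(i) *$w_1^k\ge\kappa^{-1}e^{-n_{k-1}}$ and $w_4^k\le\kappa$ for all $k\ge1$. In particular, $y_1^k$ decreases.*

(ii) *$n_k=0$ and $\ell_k\ge\ell_0+\gamma k$ for $0\le k\le T:=\lfloor\gamma R\rfloor$.*

**Proof.** (i) Let $S_k:=y_1^k+y_2^k-1$. For $i=3,4$, we have
$$S_k=y_i^k+\sigma_i\tau_k,\qquad\sigma_i:=\delta_1^0+\delta_2^0-\delta_i^0\in[0,5].$$
By (10), one of $w_2^k,w_3^k,w_4^k$ is at least $h:=\lambda_{\min}/3$. If it is $w_2^k$, the first bound holds. If it is $w_i^k$ with $i\in\{3,4\}$, Lemma 2.1 (ii) gives
$$S_{k-1}-S_k\ge\tfrac12\min\{y_i^{k-1},h/\theta\}+(1-\rho)\sigma_i\tau_{k-1}\ge\kappa^{-1}\min\{1,S_{k-1}\}.$$
Since $2w_1^k=w_1^k+w_2^k\ge\theta(S_{k-1}-S_k)$ and $S_{k-1}\ge y_4^{k-1}$, the first bound holds again.

Thus $w_1^k=w_2^k>0$, so $y_1^k$, $y_2^k$ and $S_k$ decrease. It follows that $y_3^k-y_3^{k-1}\le\sigma_3\le5$, and hence $w_3^k\ge-5\theta$. By (10), $w_4^k\le\lambda_{\max}+5\theta$.

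(ii) Each step reduces $y_4$ by at most $w_4^k/\theta\le\kappa/\theta$. Hence $y_4^k\ge1$ for $k\le\theta R/(2\kappa)$. For such $k\ge1$ we have $w_1^k\ge1/\kappa$. As $y_1^{k-1}\le1$, Lemma 2.1 (ii) gives $y_1^k\le y_1^{k-1}\theta/(\theta+1/\kappa)$. Both assertions follow for small $\gamma$. □

The next theorem is the counterpart of Theorem 4.2 (i).

**Theorem 5.2** *Let $\varphi$ have order $q$. There is a constant $\kappa$ such that every run on (Q) satisfying (11) with $R\ge\kappa$ has the following properties.*

(i) *$\|y^k-y^*\|\ge y_4^k\ge\exp(-\kappa q^k\mu_k)$ for all $k\ge1$.*

(ii) *For every integer $M\ge1$,*
$$\Sigma(M,e^{-R/\kappa})\le\kappa^{-1}\log(e/y_1^0)\quad\Longrightarrow\quad z^*\le\exp(-q^M).$$

**Proof.** Lemmas 5.1 (i) and 2.1 (iii) give a constant $\kappa_1\ge1$ such that
$$n_k\le qn_{k-1}+\kappa_1,\qquad \ell_k\ge q\ell_{k-1}-(q-1)n_{k-1}-\kappa_1.\tag{12}$$
Since $q\ge2$, the sequence $q^{-k}(n_k+\kappa_1)$ is nonincreasing. Together with Lemma 5.1 (ii), this shows that $q^{-k}n_k\le\kappa_1q^{-T}$ for all $k$.

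If $\delta^0\ne0$, then $y_4^j=y_3^j+(\delta_4^0-\delta_3^0)\tau_j\ge\tau_j$. For $1\le j\le k$, we thus have
$$q^{-k}n_k\le q^{-j}\big(\log(1/\tau_j)+\kappa_1\big)\le\Big(1+\frac{\kappa_1}{\log(1/\rho)}\Big)q^{-j}\log(1/\tau_j).$$
If $\delta^0=0$, then $\mu_k=1\ge q^{-T}$. In both cases there is a constant $\kappa_2$ with
$$q^{-k}n_k\le\kappa_2\min\{\mu_k,q^{-T}\}\qquad\forall k\ge1.\tag{13}$$
As $y_4^*=0$, this proves (i).

Let $k_0:=\lceil(\kappa_1+1)/\gamma\rceil$, and let $R$ be so large that $T\ge k_0$. Lemma 5.1 (ii) gives $\ell_{k_0}-\kappa_1\ge1+\ell_0$. The second inequality of (12) implies
$$\ell_k-\kappa_1\ge q(\ell_{k-1}-\kappa_1)-qn_{k-1}.$$
Dividing by $q^k$, summing and using (13), we get
$$q^{-k}\ell_k\ge q^{-k_0}(1+\ell_0)-\kappa_2\Sigma(k,q^{-T})\qquad\forall k\ge k_0.\tag{14}$$

Take $k=M+k_0+1$. The terms of $\Sigma$ are nonincreasing, so $\Sigma(k,q^{-T})\le(k_0+2)\Sigma(M,q^{-T})$. Choose $\kappa\ge2\kappa_2(k_0+2)q^{k_0}$ so large that $R\ge\kappa$ implies $T\ge k_0$ and $q^{-T}\le e^{-R/\kappa}$. Under the hypothesis of (ii), the right side of (14) is then at least $q^{-k_0}(1+\ell_0)/2$. Since $\ell_0\ge0$, we obtain $\ell_k\ge q^{M+1}/2\ge q^M$. Finally, $z^*\le y_1^k$ because $y_1$ decreases. □

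Part (i) matches Theorem 4.1. In the worst case, the number of correct digits after $k$ steps is of order $q^k\mu_k$, up to factors that depend on the run but not on $k$. Part (ii), with $y_1^0=1/R$ and $y_4^0=R$, matches Theorem 4.2 (i) for every schedule, up to the value of $\kappa$.

We can now state the main result.

**Theorem 5.3** *Fix a kernel of order $q$, the stepsizes and the schedule as in Step 1.*

(i) *The algorithm converges to a point of $\operatorname{ri}X_*$ for every problem satisfying (A1) and (A2) and every initial point with $\delta^0>0$ if and only if (S) holds.*

(ii) *The same statement, restricted to nondegenerate problems, is true if and only if (S′) holds.*

*In either case, when the condition fails, there is a problem of the class in at most two variables with a nonempty open set of initial points whose limit is an endpoint of the optimal segment.*

**Proof.** Sufficiency is Theorem 4.2.

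If (S) fails, dominated convergence gives $\sup_M\Sigma(M,\varepsilon)\to0$ as $\varepsilon\to0$. For large $R$, the hypothesis of Theorem 5.2 (ii) therefore holds for all $M$ and all initial points in (11) with $\delta^0>0$. Hence $z^*=0$.

If (S′) fails, apply Theorem 5.1. That problem is nondegenerate because $N=\emptyset$. □

Even for the fastest schedules, the limit can be extremely close to the relative boundary.

**Corollary 5.1** *Let $\varphi$ have order $q$, and suppose that $\inf_k\mu_k>0$, as for the feasible method or for $\tau_k=\rho^{q^k}$, $k\ge1$.*

(i) *For each problem satisfying (A1) and (A2) there is $\kappa$, depending also on the problem and the schedule, such that all initial points of size at most $R$ give*
$$y_i^*\ge\exp(-\exp(\exp(\kappa R)))\qquad\forall i\in B.$$

(ii) *On (Q), let $y_1^0=1$ and $y_4^0=R$, with $\delta^0=(2,2,1,3)$ or $\delta^0=0$. Then $z^*>0$, and $\log\log\log(1/z^*)\asymp R$ for large $R$.*

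**Proof.** (i) Enlarge $\kappa$ in Theorem 4.2 (i) until $e^{-\kappa}\le\inf_k\mu_k$, and take $M=\lceil\kappa e^{\kappa R}\log R\rceil$.

(ii) The initial point has size at most $R+1$, so (i) gives the lower bound on $z^*$. For the upper bound, take $M=\lfloor e^{R/\kappa}/\kappa\rfloor$ in Theorem 5.2 (ii). □

We end with two examples showing that the positive results extend neither to entropic kernels nor to quadratic objectives.

**Theorem 5.4** *Let $\varphi$ be entropic. If $R$ is large enough, every run on (Q) satisfying (11) converges to the vertex $(0,0)$. This holds for every schedule and for the feasible method.*

**Proof.** Lemmas 5.1 (i) and 2.1 (iv) give a constant $\kappa_1\ge1$ with
$$\ell_k\ge\ell_{k-1}+\kappa_1^{-1}e^{\ell_{k-1}-n_{k-1}},\qquad n_k\le n_{k-1}+\kappa_1e^{n_{k-1}} .$$
If $\ell_{k-1}-2n_{k-1}\ge\log(2\kappa_1^2)$, then
$$\ell_k-\ell_{k-1}\ge2\kappa_1e^{n_{k-1}}\ge2(n_k-n_{k-1}),$$
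so $\ell_k-2n_k\ge\log(2\kappa_1^2)$ as well. By Lemma 5.1 (ii), this inequality holds at $k=T$ when $R$ is large. From then on, $\ell_k$ increases by at least 2 at every step. Hence $z^*=0$. □

**Theorem 5.5** *Let $\varphi\in\Phi$, and consider $\min\{s^2/2\mid0\le z\le1+s\}$, whose solution set is $\{0\}\times[0,1]$. Let $y_1$ be the slack of $z\ge0$. There is $\varepsilon>0$ such that $y_1^0<\varepsilon s^0$ implies $x^k\to(0,0)$. This holds for every schedule and for the feasible method.*

**Proof.** Now (2) gives $w_1^k=w_2^k=\lambda_ks^k$ and $y_1^k+y_2^k=1+s^k+\delta_1^k+\delta_2^k$. By Lemma 2.1 (i), $2\lambda_ks^k\ge\theta(s^{k-1}-s^k)$. Since $s^0>0$, we obtain
$$s^k\ge\omega s^{k-1}>0,\qquad\omega:=\theta/(\theta+2\lambda_{\max}).$$
Both slacks therefore decrease, and $s^k$ converges to some $s^*\ge0$.

Put $\varepsilon:=\lambda_{\min}\omega^2/\theta$ and $\zeta_k:=y_1^k/s^k$. Lemma 2.1 (ii) yields $\zeta_k\le\zeta_{k-1}^2/\varepsilon$. Thus $\zeta_0<\varepsilon$ implies $y_1^k\to0$. Then $y_2^k\to1+s^*>0$, so $w_2^k\to0$ and $s^*=0$. □

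## 6 Conclusion

For kernels of order $q$ and prescribed schedules, we found the exact condition under which the infeasible interior proximal method converges to the relative interior of the optimal face of every solvable linear program of full rank. The infeasibility must decrease almost with order $q$, much faster than convergence itself requires. The bounds on the limiting slacks and on the rate of convergence are attained, up to constants, by one program in two variables.

For kernels in $\Phi$ that neither have an order nor are entropic, Theorem 5.1 gives a necessary condition, but we have not found the exact one. Unbounded stepsizes also remain to be studied.
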